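# The Price of Unlabeled Clients: Labels, Rounds and Local Privacy in Federated Learning of Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised federated learning, a server with few labels is helped by clients whose data are unlabeled and private. We determine how many clients this takes for two symmetric Gaussian classes in dimension $d\to\infty$, with a Gaussian prior on the class mean. The server has $n\to\infty$ labels. Each client holds a fixed number of samples and sends one $\varepsilon$-locally private report in one of $T$ rounds. For every fixed $\varepsilon$ and every $T$, we find the minimum number of clients for a fixed target error up to a factor $1+o(1)$. It is $d^2$ times the best $T$-step Riemann sum of a single function, and pseudo-labeling with the global model attains it. When $n=o(d)$, its order is $d^3/n$ for one round, $d^2(d/n)^{1/T}$ for fixed $T$, and $d^2\log(d/n)$ for unlimited rounds. Labeled clients need only order $d^2$ and one round. For $\varepsilon\le1$, the orders for unlabeled clients remain optimal when clients may report repeatedly. With one sample per client, one-bit reports based on hard pseudo-labels are optimal among one-report protocols up to a factor $1+O(\varepsilon)$ as $\varepsilon\to0$.

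## 1 Introduction

Federated learning draws on data that their owners will not disclose. Often the owners cannot label these data either. Diao, Ding and Tarokh [1] proposed SemiFL for the case where all labels are at the server. The server and the clients train in turn, and the clients take their pseudo-labels from the latest global model. In experiments, SemiFL comes close both to centralized semi-supervised learning and to federated learning with labeled clients.

The theory in [1] is an upper bound for one centralized step of pseudo-labeling. It involves neither rounds nor any restriction on what clients reveal. The question behind the method therefore remains: *what is a private, unlabeled client worth to the server, and can any protocol get more from it than repeated pseudo-labeling does?*

We answer this for the standard high-dimensional model of semi-supervised learning, a symmetric mixture of two Gaussians. We formalize privacy as pure local differential privacy, which SemiFL itself does not impose. The contributions are as follows.

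- For clients that hold a fixed number of samples and report once, we find the exact asymptotic trade-off between labels, clients, rounds and error (Theorem 1). The lower bound covers arbitrary private messages and unlimited computation. The number of labels may tend to infinity arbitrarily slowly.
- Pseudo-labeling with the global model attains this trade-off. With one sample per client and $\varepsilon\to0$, an unlabeled client is worth $(1-2R)^2$ labeled clients, where $R$ is the error of the model it receives (Corollary 2 and Proposition 1).
- With $n=o(d)$ labels, unlabeled clients cannot match labeled ones. A factor of order $\log(d/n)$ is lost however many rounds are used, and a power of $d/n$ is lost with boundedly many rounds. For $\varepsilon\le 1$ this holds even for fully interactive protocols (Theorem 2).

Section 2 discusses earlier work. Section 3 states the problem, the theorems and the protocol. Section 4 compares the result with the natural benchmarks, and Section 5 concludes. All proofs are in the Appendix.

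## 2 Related Work

**Semi-Supervised Learning.** Pseudo-labeling underlies FixMatch [2] and SemiFL [1]. For two Gaussian classes with centralized data, Lelarge and Miolane [3] computed the asymptotic Bayes risk, and Ţifrea et al. [4] studied minimax rates. Oymak and Gulcu [5] and Frei et al. [6] analyzed iterated self-training. Our upper bound tracks the correlation with the true mean across fresh batches, as in [5]. These works place no restriction on access to the data.

**Local Privacy.** Private estimation of a Gaussian mean, which is our problem with labeled clients, takes order $d^2/\varepsilon^2$ samples for $\varepsilon\le1$, with or without interaction [7, 8, 9]. Barnes, Chen and Özgür [10] obtain such bounds from the trace of the Fisher information. Steinberger [11] characterizes efficiency in fixed dimension by the largest Fisher information of a private channel, and Kalinin and Steinberger [12] show that randomized signs are optimal for a scalar Gaussian mean at high privacy. Our function $V$ is a quantity of the same kind. In fixed dimension a preliminary estimate costs a negligible share of the clients. In high dimension it does not, and this produces the trade-off.

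**Interaction and Public Data.** Interaction is known to help in the local model [13, 14], and separations between forms and amounts of interaction appear in [15, 16]. Daniely and Feldman [14] ask, for distribution-free learning, how complexity trades off against rounds. We give such a trade-off, with its leading constant, for a specific statistical model. Public data in private learning are studied in [17, 18], where the private examples carry labels or loss functions.

**Lower Bounds for Iterative Methods.** Simchowitz, El Alaoui and Recht [19] bound the growth of correlation per matrix–vector query. Montanari and Wu [20] find the optimal first-order method by orthogonalizing its queries. Ben Arous, Gheissari and Jagannath [21] show that online gradient descent loses a logarithmic factor on problems like ours. We borrow the idea of tracking discovered directions, but a general protocol has no query vectors, so we extract the directions from the posterior. We also use the integration by parts behind the van Trees inequality [22], and Hermite expansions as in statistical query lower bounds [23].

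## 3 Method

### 3.1 Problem

Fix known constants $\sigma,\varepsilon>0$ and an integer $m\ge1$. Draw $\theta\sim N(0,\sigma^2I_d/d)$. Given $\theta$, examples are independent copies of
$$x=y\theta+g,\qquad y\sim\mathrm{Unif}\{\pm1\},\quad g\sim N(0,I_d).$$
The server has $n$ labeled examples. Each of $M$ clients has $m$ unlabeled examples, the rows of a matrix $X=y\theta^{\mathsf T}+G\in\mathbb R^{m\times d}$, where now $y\in\{\pm1\}^m$.

A channel $Q$ is *$\varepsilon$-private* if $Q(A\mid X)\le e^\varepsilon Q(A\mid X')$ for all inputs $X,X'$ and all events $A$. In a *$T$-round protocol*, the clients are split in advance into groups of sizes $M_1,\dots,M_T\ge0$. In round $t$, the server chooses an $\varepsilon$-private channel for each client of group $t$. The choice may depend on the labeled data, a random seed and all earlier reports. Each of these clients reports the output of its channel, which may lie in any standard Borel space. The value $T=\infty$ allows any finite number of rounds.

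The server finally outputs a classifier. Its error is the probability of mislabeling a fresh example, averaged over all randomness. Define
$$q(\alpha)=\frac{\sigma^4\alpha}{1+\sigma^2\alpha},\qquad R(\alpha)=\Phi\big(-\sqrt{q(\alpha)}\big),$$
where $\Phi$ is the standard normal distribution function. Then $R(\alpha)$ is the limiting optimal error with $\alpha d$ labeled examples and no privacy [3]. Every target error strictly between the Bayes error $\Phi(-\sigma)$ and $1/2$ equals $R(\alpha_*)$ for a unique $\alpha_*>0$. We fix $\alpha_*$, and let $M^*(n,T)$ be the least $M$ for which some $T$-round protocol has error at most $R(\alpha_*)$.

### 3.2 Theoretical Analysis of Private Unlabeled Clients

Let $a$ be a random vector in $\mathbb R^m$, and let $Z\in\mathbb R^{m\times k}$ be an independent standard Gaussian matrix. Pass $(a,Z)$ through an $\varepsilon$-private channel with output $z$. We call $h(z)=\mathbb E[Z^{\mathsf T}a\mid z]$ the *decoder* of the channel, and $\mathbb E\|h(z)\|^2$ its *value*. Let $\mathcal V(a)$ be the supremum of the value over all $k$ and all such channels.

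The soft pseudo-labels of a model with signal strength $q$ are distributed as $Y_q=\tanh(qy+\sqrt q\,g)\in\mathbb R^m$, taken coordinatewise, with $g\sim N(0,I_m)$. Put
$$V(q)=\mathcal V(Y_q),\qquad V_0=\mathcal V(g),\qquad v(\alpha)=V(q(\alpha)).$$
The function $V$ depends only on $\varepsilon$ and $m$. Finally, let
$$S_T=\inf\Big\{\sum_{t=1}^T\frac{\alpha_t-\alpha_{t-1}}{v(\alpha_{t-1})}\ :\ \frac nd=\alpha_0\le\alpha_1\le\dots\le\alpha_T=\alpha_*\Big\},\qquad S_\infty=\int_{n/d}^{\alpha_*}\frac{d\alpha}{v(\alpha)}. \tag{1}$$

**Theorem 1.** *Fix $\sigma,\varepsilon,m,\alpha_*$. Let $d\to\infty$ and $n\to\infty$ with $\limsup n/d<\alpha_*$. For every sequence $T=T(d)\in\{1,2,\dots,\infty\}$,*
$$M^*(n,T)=(1+o(1))\,d^2S_T .$$
*Algorithm 1, with suitable grids and channels, attains this number of clients.*

*Explanation of Theorem 1.* Suppose the server knows as much as it would from $\alpha d$ labels. A new client then adds the equivalent of $v(\alpha)/d$ labels. All clients of one round are served by the same model, so they are valued at the left endpoint of their step in (1). More rounds give a finer Riemann sum.

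Write $L_T(x)=T(x^{1/T}-1)$ and $L_\infty(x)=\log x$.

**Corollary 1 (few labels).** *If in addition $n=o(d)$, then*
$$M^*(n,T)=(1+o(1))\,\frac{d^2}{\sigma^4V_0}\,L_T\Big(\frac{\alpha_*d}{n}\Big).$$
*For $m=1$, we have $V_0=(1+O(\varepsilon))\,\varepsilon^2/\pi^2$ as $\varepsilon\to0$.*

**Corollary 2 (hard pseudo-labels).** *In the setting of Theorem 1, let $m=1$, and define $\widehat S_T$ by (1) with $(1-2R(\alpha))^2$ in place of $v(\alpha)$. Then*
$$(1-o(1))\frac{2\pi\,d^2\widehat S_T}{(e^\varepsilon-1)^2}\ \le\ M^*(n,T)\ \le\ (1+o(1))\frac{\pi\,d^2\widehat S_T}{2\tanh^2(\varepsilon/2)} .$$
*The upper bound is attained with hard pseudo-labels and one bit per client. The two constants differ by the factor $(e^\varepsilon+1)^2/4$.*

Clients in a federated system may be contacted many times, and this can increase the power of local privacy [15]. In a *fully interactive* protocol, every client may report in every round. Reports come from a countable alphabet, through a kernel $Q_{j,t}(\cdot\mid X)$ that depends on the history before round $t$. Privacy applies to the whole transcript: along every possible history, $\prod_{s\le t}Q_{j,s}(z_{j,s}\mid X)$ varies with $X$ by a factor of at most $e^\varepsilon$.

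**Theorem 2.** *Fix $\sigma,m$ and $\beta\in(0,1/2)$. There are $c>0$ and $d_0$ such that, for all $d\ge d_0$, $n\ge1$, $T\ge1$ and $\varepsilon\in(0,1]$, every fully interactive $T$-round protocol with error at most $1/2-\beta$ has*
$$M\ \ge\ c\,\frac{d^2}{\varepsilon^2}\,L_T\Big(\frac{cd}{n}\Big)\ \ge\ c\,\frac{d^2}{\varepsilon^2}\log\frac{cd}{n}.$$

Thus, for $\varepsilon\le1$, repeated reporting improves Corollary 1 by at most a constant factor.

### 3.3 The Algorithm

The protocol follows the principle of [1] that clients take their pseudo-labels from the global model. The labeled data are fitted once, and all later updates are added to that fit.

> **Algorithm 1: Private pseudo-labeling with the global model**
>
> **Input.** A grid $n/d=\alpha_0<\dots<\alpha_T$, with $q_t=q(\alpha_t)$. For each $t\ge1$, an $\varepsilon$-private channel $Q_t$ designed for $a=Y_{q_{t-1}}$, with dimension $k_t$, decoder $h_t$ and value $\widehat V_t$.
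>
> **Start.** The server rescales $\sum_{i\le n}y_ix_i$ to length $\sqrt{q_0}$ and calls it $w_0$.
>
> **Round $t=1,\dots,T$.**
> 1. The server sends $w_{t-1}$ to $M_t=\lceil d^2(\alpha_t-\alpha_{t-1})/\widehat V_t\rceil$ new clients. Client $j$ also receives an independent, uniformly random matrix $F_j\in\mathbb R^{d\times k_t}$ with orthonormal columns orthogonal to $w_{t-1}$.
> 2. Client $j$ computes the pseudo-labels $a_j=\tanh(X_jw_{t-1})$ and reports $z_j\sim Q_t(\cdot\mid a_j,X_jF_j)$.
> 3. The server forms $\bar h=d^{-1}\sum_jF_jh_t(z_j)$ and sets $w_t=w_{t-1}+\sqrt{q_t-q_{t-1}}\;\bar h/\|\bar h\|$.
>
> **Output.** The classifier $x\mapsto\operatorname{sign}\langle w_T,x\rangle$.

If $\bar h=0$, any unit vector orthogonal to $w_{t-1}$ replaces $\bar h/\|\bar h\|$. In Corollary 2 we take $k_t=1$. The client then reports $\operatorname{sign}\langle x,w_{t-1}\rangle\cdot\operatorname{sign}\langle x,F_j\rangle$, flipped with probability $1/(1+e^\varepsilon)$.

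## 4 Comparison with Supervised Federated Learning

One benchmark in [1] is federated learning with labeled clients. Our arguments also determine its cost. Let $V_\infty=\mathcal V(y)$.

**Proposition 1.** *In the setting of Theorem 1, suppose the clients know their labels, and their channels protect both features and labels. For every $T\ge1$, the least number of clients is $(1+o(1))\,d^2(\alpha_*-n/d)/V_\infty$.*

For $n\to\infty$ with $n=o(d)$, the leading terms are as follows.

| Clients | Rounds | Number of clients |
|---|---|---|
| Labeled | any | $\alpha_*d^2/V_\infty$ |
| Unlabeled | $1$ | $\alpha_*d^3/(\sigma^4V_0n)$ |
| Unlabeled | fixed $T$ | $Td^2(\alpha_*d/n)^{1/T}/(\sigma^4V_0)$ |
| Unlabeled | unlimited | $d^2\log(d/n)/(\sigma^4V_0)$ |

In this model the need for rounds comes entirely from the missing labels. Unlabeled clients match labeled clients up to a constant factor exactly when $n/d$ stays bounded away from zero.

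For $m=1$, Lemma 1(a) below gives $v(\alpha)/V_\infty\to(1-2R(\alpha))^2$ as $\varepsilon\to0$. With unlimited rounds, the price of the missing labels is then the average of $(1-2R(\alpha))^{-2}$ over $\alpha\in[n/d,\alpha_*]$.

## 5 Conclusion

For two Gaussian classes under local privacy, we determined how labels, clients and rounds substitute for one another. Pseudo-labeling with the global model is asymptotically optimal among all protocols in which each client reports once. The results assume identically distributed clients, a known signal strength and a fixed number of samples per client, and they do not model data augmentation. For fully interactive protocols we obtained the order but not the leading constant.

# Appendix

The constants $c,C>0$ depend only on the parameters held fixed, and never on $d,n,T$ or the protocol. For an orthogonal projection $P$ we write $P^\perp=I-P$.

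## A Background

### A.1 The value of a private report

**Lemma 1.**

(a) *Every decoder satisfies $\|h\|\le(e^\varepsilon-1)\mathbb E\|a\|/\sqrt{2\pi}$ almost surely. Randomized response on $\operatorname{sign}(Z^{\mathsf T}a)$, with $k=1$, has value $\frac2\pi\tanh^2(\varepsilon/2)(\mathbb E\|a\|)^2$.*

(b) *$V$ is bounded, nondecreasing, Lipschitz, and positive on $(0,\infty)$. Moreover $V(q)\le V_0q$, and $V(q)/q\to V_0$ as $q\to0$.*

(c) *For each $\delta>0$ there is $k_0$ such that, for every $q\in(0,\sigma^2]$, some channel for $Y_q$ with $k\le k_0$ has value at least $(1-\delta)V(q)$.*

*Proof.* First, $\mathcal V(a)$ does not increase if the channel may also see a side variable that, jointly with $a$, is independent of $Z$. The channel could sample this variable from its conditional law given $a$, and doing so preserves privacy.

(a) Given $z$, the input has a density $\ell$ with respect to its prior law. This density has mean one and varies by a factor of at most $e^\varepsilon$. Its oscillation is therefore at most $e^\varepsilon-1$. For a unit vector $e$, the variable $S=\langle e,Z^{\mathsf T}a\rangle$ is centered, with $\mathbb E|S|=\sqrt{2/\pi}\,\mathbb E\|a\|$. Hence $\mathbb E[\ell S]\le\frac12(e^\varepsilon-1)\mathbb E|S|$. Under randomized response, $h=\pm\tanh(\varepsilon/2)\mathbb E|S|$.

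(b) Given a coupling of $a$ and $a'$, a channel for $a'$ can be applied to $a$ by first sampling $a'$. By the argument for (a), the square root of its value changes by at most $C\mathbb E\|a-a'\|$. Thus
$$\big|\sqrt{\mathcal V(a)}-\sqrt{\mathcal V(a')}\big|\le C\,\mathbb E\|a-a'\|. \tag{2}$$
By (a), $0<V(q)\le C\min(1,q)$ for $q>0$. Also $\mathbb E\|Y_q-Y_{q'}\|\le C(|q-q'|+|\sqrt q-\sqrt{q'}|)$. With (2), these bounds show that $V$ is Lipschitz. The functional $\mathcal V$ is homogeneous of degree two and $Y_q/\sqrt q\to g$ in $L^1$, so $V(q)/q\to V_0$.

If $a=\mathbb E[a'\mid a]$, then $\mathcal V(a)\le\mathcal V(a')$. Indeed, a channel applied to $(a,Z)$ has $\mathbb E[Z^{\mathsf T}a'\mid z]=\mathbb E[Z^{\mathsf T}a\mid z]$, and $a$ is a side variable for $a'$.

Each coordinate of $Y_q$ can be realized as $\tanh(qy+B_q)$, with $B$ a Brownian motion. This process is the posterior mean of $y$. It is a continuous martingale with quadratic variation $\int_0^q(1-Y_s^2)^2ds\le q$. The martingale property shows that $V$ is nondecreasing. By the Dambis–Dubins–Schwarz theorem, each coordinate equals $W_\tau$ for a Brownian motion $W$ and a stopping time $\tau\le q$. Optional stopping gives $W_\tau=\mathbb E[W_q\mid W_\tau]$. The coordinates are independent, so $V(q)\le\mathcal V(\sqrt q\,g)=V_0q$.

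(c) The family $\{Y_q/\sqrt q:0<q\le\sigma^2\}\cup\{g\}$ is compact in $L^1$, and $\mathcal V$ is bounded away from zero on it. Choose nearly optimal channels on a fine finite net, and transfer them as in the proof of (2). ∎

Put $v_0=\sigma^4V_0$. By Lemma 1, $v$ is nondecreasing and Lipschitz, $v(\alpha)\le v_0\alpha$, and $v(\alpha)/\alpha\to v_0$ as $\alpha\to0$. On bounded intervals, $v(\alpha)\ge c\alpha$. Also $S_\infty=\inf_TS_T$.

**Lemma 2.** *If $n/d\to0$, then $S_T=(1+o(1))L_T(\alpha_*d/n)/v_0$, uniformly in $T$. Moreover, $L_T(\kappa x)\ge\kappa^2L_T(x)$ whenever $0<\kappa\le1$ and $\kappa x\ge2$.*

*Proof.* It suffices to treat finite $T$. The lower bound on $S_T$ follows from $v(\alpha)\le v_0\alpha$ and the AM–GM inequality.

For the upper bound, take the geometric grid with ratio $\varrho=(\alpha_*d/n)^{1/T}$. Its cost is $(\varrho-1)\sum_t\alpha_{t-1}/v(\alpha_{t-1})$. For fixed $\delta\in(0,\alpha_*)$, at most $T\log(\alpha_*/\delta)/\log(\alpha_*d/n)=o(T)$ left endpoints exceed $\delta$. The function $\alpha/v(\alpha)$ is bounded on $(0,\alpha_*]$ and tends to $1/v_0$ at zero, which gives the bound.

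Finally, $d\log L_T/d\log x=1/(T(1-x^{-1/T}))\le1/(1-1/x)\le2$ for $x\ge2$. ∎

### A.2 Directions of small second moment have little effect

**Lemma 3.** *Let $f(\theta)=\mathbb E\,\phi(y,y\theta^{\mathsf T}+G)$ for a bounded function $\phi$, and put $\|\phi\|^2=\mathbb E\,\phi(y,G)^2$. Then*
$$|f(\theta)|+\|\nabla f(\theta)\|\le C\|\phi\|e^{m\|\theta\|^2}. \tag{3}$$
*Let $P$ be an orthogonal projection and $\mu$ a probability measure on $\mathbb R^d$. Put*
$$\lambda=\Big\|\int P^\perp\theta\theta^{\mathsf T}P^\perp d\mu\Big\|_{\rm op},\qquad \tau(\mu)=\int_{\|\theta\|>2\sigma}e^{2m\|\theta\|^2}d\mu .$$
*Then, with $C$ depending only on $\sigma$ and $m$,*
$$\int\Big(|f(\theta)-f(P\theta)|^2+\|\nabla f(\theta)-(\nabla f)(P\theta)\|^2\Big)d\mu\le C\|\phi\|^2(\lambda+\tau(\mu)). \tag{4}$$

*Proof.* For fixed $y$, adding $y\theta^{\mathsf T}$ shifts the standard Gaussian vector $G^{\mathsf T}y/\sqrt m$ by $\sqrt m\,\theta$. It leaves the orthogonal part of $G$ unchanged. Expanding in Hermite polynomials and averaging over $y$ gives
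$$f(\theta)=\sum_{i\ge0}\frac{m^{i/2}}{\sqrt{i!}}\langle A_i,\theta^{\otimes i}\rangle,\qquad\sum_i\|A_i\|_F^2\le\|\phi\|^2,$$
with symmetric tensors $A_i$. The Cauchy–Schwarz inequality gives (3), which handles the part of (4) with $\|\theta\|>2\sigma$.

Now let $\|\theta\|\le2\sigma$ and $\xi=P^\perp\theta$. The difference $\theta^{\otimes l}-(P\theta)^{\otimes l}$ is a sum of $l$ tensor products. Each has one factor $\xi$, and its other factors have norm at most $2\sigma$. Let $A_i[\xi]$ denote contraction in one index. The term of order $i$ then contributes at most $C^i\|A_i[\xi]\|_F/\sqrt{i!}$ to either difference in (4). Since $\int\|A_i[\xi]\|_F^2d\mu\le\lambda\|A_i\|_F^2$, the triangle inequality in $L^2(\mu)$ completes the proof. ∎

If $\mu$ is a posterior law of $\theta$, then $\mathbb E\,\tau(\mu)\le e^{-cd}$ for large $d$, by the chi-square tail bound.

## B Proof of the Lower Bound in Theorem 1

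We begin with a sketch. The total Fisher information of the reports does not give the right constant, because a protocol can collect much of it along directions that it already knows. We therefore maintain a subspace of discovered directions, and count each report's information only outside the subspace known when it is sent. Lemma 4 shows that this reduced information still controls how much of $\theta$ is discovered. Lemma 5 shows that the discovered part of $\theta$ controls the reduced information of the next report.

### B.1 Discovered directions

Let $\mathcal F_t$ be the server's information after round $t$, with $\mathcal F_0$ generated by the labeled data and the seed. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times d}$. Write a client's channel as
$$Q(dz\mid X)=\ell_z(X)\rho(dz),\qquad \rho=\int Q(\cdot\mid X)\,\gamma(dX),\qquad e^{-\varepsilon}\le\ell_z\le e^\varepsilon .$$
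Put $p_z(\theta)=\mathbb E\,\ell_z(y\theta^{\mathsf T}+G)$. With $S=G^{\mathsf T}y\sim N(0,mI_d)$,
$$\nabla p_z=\mathbb E[\ell_z S],\qquad\nabla^2p_z=\mathbb E[\ell_z(SS^{\mathsf T}-mI)].$$
Bessel's inequality gives $\|\nabla p_z\|+\|\nabla^2p_z\|_F\le C$.

For client $j$, let $u_j=\nabla p_{z_j}(\theta)/p_{z_j}(\theta)$ and $H_j=\nabla^2p_{z_j}(\theta)/p_{z_j}(\theta)$. Since $\int p_z(\theta)\rho(dz)=1$, both are martingale differences given $\theta$, with the clients ordered by round. Let $u_0=\sum_{i\le n}y_ix_i-n\theta$, and let $U_t$ be the sum of $u_0$ and all $u_j$ up to round $t$.

The posterior density given $\mathcal F_t$ is a Gaussian density times a positive, bounded, smooth function with bounded derivatives. Its logarithmic gradient is $U_t-d\theta/\sigma^2$.

Set $\eta=\sqrt n/d$ and $\Sigma_t=\mathbb E[\theta\theta^{\mathsf T}\mid\mathcal F_t]$. Starting from $P_{-1}=0$, define $P_t=P_{t-1}+\Delta_t$. Here $\Delta_t$ is the spectral projection of $P_{t-1}^\perp\Sigma_tP_{t-1}^\perp$ onto its eigenvalues above $\eta$. Then $P_t$ is $\mathcal F_t$-measurable, and
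$$\|P_t^\perp\Sigma_tP_t^\perp\|_{\rm op}\le\eta,\qquad\operatorname{tr}\Delta_t\le\eta^{-1}\mathbb E[\|\Delta_t\theta\|^2\mid\mathcal F_t]. \tag{5}$$
Define
$$b_t=\|P_t\theta\|^2,\qquad\widetilde U_t=u_0+\sum_{s=1}^t\ \sum_{j\text{ in round }s}P_{s-1}^\perp u_j,\qquad\tilde\alpha_t=\frac{\mathbb E\|\widetilde U_t\|^2}{d^2}.$$
For a client $j$ in round $t$, put $I_j=\mathbb E[\|P_{t-1}^\perp u_j\|^2\mid\theta,\mathcal F_{t-1}]$. Orthogonality of martingale differences gives
$$\tilde\alpha_0=\frac nd,\qquad\tilde\alpha_t=\tilde\alpha_{t-1}+\frac1{d^2}\sum_{j\text{ in round }t}\mathbb EI_j. \tag{6}$$

**Lemma 4.** *Let $\delta_n=\sigma^2/\sqrt n<1$. For every $t$, we have $\mathbb Eb_t\le q\big(\tilde\alpha_t/(1-\delta_n)^2\big)$.*

*Proof.* The product $\Delta_sP_{r-1}^\perp$ equals $\Delta_s$ for $r\le s$, and zero for $r>s$. Hence $\Delta_s\widetilde U_t=\Delta_sU_s$ for $s\le t$. Integration by parts under the posterior at time $s$, followed by (5), gives
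$$\mathbb E\langle U_s,\Delta_s\theta\rangle=\frac d{\sigma^2}\mathbb E\|\Delta_s\theta\|^2-\mathbb E\operatorname{tr}\Delta_s\ge(1-\delta_n)\frac d{\sigma^2}\mathbb E\|\Delta_s\theta\|^2 .$$
Sum over $0\le s\le t$ and write $\bar b=\mathbb Eb_t$. Since $\mathbb E[\widetilde U_t\mid\theta]=0$, we may subtract any fixed multiple of $\theta$:
$$(1-\delta_n)\frac{d\,\bar b}{\sigma^2}\le\mathbb E\Big\langle\widetilde U_t,\ P_t\theta-\frac{\bar b}{\sigma^2}\theta\Big\rangle\le d\sqrt{\tilde\alpha_t}\,\sqrt{\bar b\,(1-\bar b/\sigma^2)} .$$
Squaring and solving for $\bar b$ proves the lemma. ∎

**Lemma 5.** *The following hold for large $d$.*

(a) *For a client $j$ in round $t$, $\sqrt{I_j}\le\sqrt{V(b_{t-1})}+\zeta_j$, where $\mathbb E\zeta_j^2\le C\eta$.*

(b) *The error of the protocol is at least $\Phi(-\sqrt{\mathbb Eb_T})-C\sqrt\eta$.*

*Proof.* (a) Condition on $\mathcal F_{t-1}$ and put $P=P_{t-1}$. Let $\psi_z(\theta)=P^\perp\nabla p_z(\theta)/\sqrt{p_z(\theta)}$, so that $I_j=\|\psi(\theta)\|_{L^2(\rho)}^2$.

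First evaluate $\psi$ at a parameter $\vartheta$ in the range of $P$. Under this parameter, $Z=XP^\perp$ is standard Gaussian on the complementary subspace and independent of $(y,XP)$. Also $a=\mathbb E[y\mid X]=\tanh(X\vartheta)$ has the law of $Y_{\|\vartheta\|^2}$. Therefore
$$P^\perp\nabla p_z(\vartheta)/p_z(\vartheta)=\mathbb E_\vartheta[Z^{\mathsf T}a\mid z].$$
Treating $XP$ as a side variable, we get $\|\psi(\vartheta)\|_{L^2(\rho)}^2\le V(\|\vartheta\|^2)$.

Now take $\vartheta=P\theta$ and $\zeta_j=\|\psi(\theta)-\psi(P\theta)\|_{L^2(\rho)}$. The bounds on $p_z$ and $\nabla p_z$ give
$$\|\psi_z(\theta)-\psi_z(P\theta)\|\le C|p_z(\theta)-p_z(P\theta)|+C\|\nabla p_z(\theta)-(\nabla p_z)(P\theta)\|.$$
For each $z$, apply (4) with $\phi=\ell_z$ and with $\mu$ the posterior given $\mathcal F_{t-1}$. Integrate over $\rho$, which does not depend on $\theta$. By (5), $\mathbb E\zeta_j^2\le C(\eta+e^{-cd})\le C\eta$.

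(b) Condition on $\mathcal F_T$, and let $\hat c$ be the classifier. Its error at $\theta$ is $f(\theta)=\mathbb P(\hat c(y\theta+g)\ne y)$, which has the form required by Lemma 3. The Bayes error at the parameter $P_T\theta$ is $\Phi(-\sqrt{b_T})$, so $f(P_T\theta)\ge\Phi(-\sqrt{b_T})$. By (4) and (5), $\mathbb E|f(\theta)-f(P_T\theta)|\le C\sqrt\eta$. Finally, $b\mapsto\Phi(-\sqrt b)$ is convex, and Jensen's inequality applies. ∎

Consider protocols with error at most $R(\alpha_*)$. If $T=\infty$, we let $T$ below denote the number of rounds actually used. This suffices because $S_T\ge S_\infty$. Since $\eta\to0$, Lemma 5(b) gives
$$\mathbb Eb_T\ge q(\alpha_*)-o(1). \tag{7}$$
Passing to subsequences, we may assume that $n/d$ converges.

### B.2 The case $n/d\to0$

By (6), $\eta\le\tilde\alpha_{t-1}/\sqrt n$. By Lemmas 1(b) and 4, $\mathbb EV(b_{t-1})\le(1+o(1))v_0\tilde\alpha_{t-1}$. Lemma 5(a) then gives $\mathbb EI_j\le(1+o(1))v_0\tilde\alpha_{t-1}$, uniformly over rounds and clients. By (6) and the AM–GM inequality,
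$$\tilde\alpha_T\le\frac nd\Big(1+(1+o(1))\frac{v_0M}{Td^2}\Big)^T .$$
Lemma 4 and (7) give $\tilde\alpha_T\ge\alpha_*-o(1)$. By both parts of Lemma 2, $M\ge(1-o(1))d^2S_T$.

### B.3 The case $\lim n/d>0$

Now $S_T$ is bounded above and away from zero, so we may assume $M=O(d^2)$. We have not shown that $V$ is concave, so we need to control $b_t$ itself rather than its mean. Write $o_1$ for a random variable whose $L^1$ norm tends to zero uniformly in $t$. We claim that
$$b_t\le q(\hat\alpha_t)+o_1,\qquad\text{where}\quad\hat\alpha_t=\frac nd+\frac1{d^2}\sum_{s=1}^tM_sV(b_{s-1}). \tag{8}$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $P_t\theta$. Both $b_t$ and $\hat\alpha_t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the vector $\xi=P_t^\perp\theta$ has a smooth density on a space of dimension $d'=d-\operatorname{tr}P_t$. By (5), $\mathbb E\operatorname{tr}P_t\le\sigma^2/\eta$, so $d'/d=1+o_1$.

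Let $J$ be the conditional mean of the squared norm of the logarithmic gradient of this density. Integration by parts and the Cauchy–Schwarz inequality give
$$J\cdot\mathbb E[\|\xi\|^2\mid\mathcal G_t]\ge d'^2. \tag{9}$$
Also by integration by parts, $J$ is the conditional mean of minus the Laplacian of the log-density:
$$J=d'\Big(\frac d{\sigma^2}+n\Big)+\mathbb E\Big[\sum_j\|P_t^\perp u_j\|^2-\operatorname{tr}\Big(P_t^\perp\sum_jH_j\Big)\ \Big|\ \mathcal G_t\Big].$$
Both sums run over the clients up to round $t$.

The trace term is at most $\sqrt d\,\|\sum_jH_j\|_F$ in absolute value. The $H_j$ are martingale differences of bounded Frobenius norm, so this term has $L^1$ norm $O(\sqrt{dM})=o(d^2)$.

For a client in round $s\le t$, we have $\|P_t^\perp u_j\|\le\|P_{s-1}^\perp u_j\|$. The variables $\|P_{s-1}^\perp u_j\|^2-I_j$ are bounded martingale differences, so their sum has $L^1$ norm $O(\sqrt M)$. Lemma 5(a) gives $\mathbb E(I_j-V(b_{s-1}))_+\le C\sqrt\eta$. Consequently
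$$J/d^2\le\sigma^{-2}+\hat\alpha_t+o_1 .$$
On the other hand, $\mathbb E[\|\xi\|^2\mid\mathcal G_t]=\sigma^2-b_t+o_1$, because $\|\theta\|^2\to\sigma^2$ in $L^1$. Since $1/(\sigma^{-2}+\alpha)=\sigma^2-q(\alpha)$, and this function is Lipschitz on $[0,\infty)$, inequality (9) proves (8).

Define the deterministic sequence $\alpha_0=n/d$ and $\alpha_t=\alpha_{t-1}+M_tv(\alpha_{t-1})/d^2$. Put $e_t=\mathbb E(\hat\alpha_t-\alpha_t)_+$. The functions $V$ and $q$ are nondecreasing and Lipschitz, so (8) gives
$$e_t\le C\sum_{s=1}^t\frac{M_s}{d^2}\big(e_{s-1}+o(1)\big).$$
By the discrete Gronwall inequality, $e_T\le o(1)e^{CM/d^2}=o(1)$. Thus $\mathbb Eb_T\le q(\alpha_T)+o(1)$, and (7) gives $\alpha_T\ge\alpha_*-o(1)$.

The sum in (1) for the grid $(\alpha_t)$ equals $M/d^2$. If $\alpha_T\ge\alpha_*$, truncating the grid at $\alpha_*$ does not increase this sum. Otherwise, raising $\alpha_T$ to $\alpha_*$ adds at most $(\alpha_*-\alpha_T)/v(\alpha_0)=o(1)$. Hence $S_T\le M/d^2+o(1)$, which proves the lower bound. ∎

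## C Proof of the Upper Bound in Theorem 1

The number of rounds may diverge, so we must show that errors do not accumulate. The main point is that the signal in a report is almost linear in the correlation of the current model with $\theta$. Relative errors are therefore hardly amplified while that correlation is small.

**Lemma 6.** *Fix $\delta>0$ and $k_0$, and let $n,d\to\infty$. Suppose the grid in Algorithm 1 has $\alpha_t\ge(1+\delta)\alpha_{t-1}$ and $\alpha_T\le C$. Suppose also that $k_t\le k_0$ and $\widehat V_t\ge cq_{t-1}$. Then the algorithm has error $R(\alpha_T)+o(1)$.*

*Proof.* Constants may now depend on $\delta$ and $k_0$. Put $D_t=\alpha_t-\alpha_{t-1}$ and $\omega_t=(dD_t)^{-1/4}$. The geometric growth of the grid gives
$$\sum_t\omega_t=O(n^{-1/4}),\qquad\sum_tq_t=O(1),\qquad\omega_t\ge cd^{-1/4},\qquad M_t\ge cd^2. \tag{10}$$
Fix $\theta$ with $|\|\theta\|^2-\sigma^2|\le d^{-1/4}$, an event of probability tending to one. Each update is orthogonal to the current model, so $\|w_t\|^2=q_t$. Define $r_t$ by $\langle\theta,w_t\rangle=q_t(1+r_t)$. Since $\sum_{i\le n}y_ix_i\sim N(n\theta,nI_d)$ and $n\to\infty$, we have $r_0\to0$ in probability.

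Consider round $t$, conditional on the past, and suppose that $|r_{t-1}|$ is below a small constant. Abbreviate $q=q_{t-1}$, $r=r_{t-1}$, $D=D_t$, $\omega=\omega_t$, $\widehat V=\widehat V_t$ and $h=h_t$. Put
$$b=\sqrt q\,(1+r),\qquad\xi=\theta-b\,w_{t-1}/\sqrt q,\qquad s=\sigma^2-q\ge c,\qquad\iota=q|r|+\omega .$$
Then $\xi\perp w_{t-1}$ and $\|\xi\|^2=s(1+O(\iota))$. By Lemma 1(a), $\|h\|\le C\sqrt q$.

*One report.* Given $F$, the input of the channel is
$$\big(\tanh(\sqrt q\,(by+g)),\ Z+y\vartheta^{\mathsf T}\big),\qquad\vartheta=F^{\mathsf T}\xi,$$
where $g$ and $Z$ are independent standard Gaussians. At $\vartheta=0$, define $\Gamma(b)=\mathbb E\langle h(z),Z^{\mathsf T}y\rangle$ and $\Lambda(b)=\mathbb E\|h(z)\|^2$.

At $b=\sqrt q$, the pseudo-labels are the posterior means of the labels, so $\Gamma(\sqrt q)=\Lambda(\sqrt q)=\widehat V$. Replacing $y$ by $-y$ shows that $\Gamma$ is odd and $\Lambda$ is even. Differentiating the Gaussian density bounds their first three derivatives by $C\sqrt q$ and $Cq$, respectively. Thus $\Gamma(b)/b$ and $\Lambda(b)$ are Lipschitz functions of $b^2$, with constants $C\sqrt q$ and $Cq$. Since $\widehat V\ge cq$,
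$$\Gamma(b)=(1+r)\,\widehat V\,(1+O(q|r|)),\qquad\Lambda(b)=\widehat V\,(1+O(q|r|)). \tag{11}$$

The map $\vartheta\mapsto\mathbb E\,h(z)$ has derivatives of size $O(\sqrt q)$ up to third order, and its Jacobian at zero has trace $\Gamma(b)$. The vector $\vartheta$ is symmetric, with covariance $\|\xi\|^2I/(d-1)$ and $\mathbb E\|\vartheta\|^4=O(d^{-2})$. A Taylor expansion, in which the odd moments vanish, gives
$$\mathbb E\langle\xi,Fh(z)\rangle=\frac{\|\xi\|^2\,\Gamma(b)}{d-1}+O\Big(\frac{\sqrt q}{d^2}\Big).$$
Similarly, $\mathbb E\|Fh(z)\|^2=\Lambda(b)+O(q/\sqrt d)$. As $q\ge c/d$, both remainders have relative size $O(d^{-1/2})$.

By invariance under orthogonal maps that fix $w_{t-1}$ and $\xi$, the mean of $Fh(z)$ is parallel to $\xi$. Its covariance has operator norm $O(q/d)$, because $\langle e,Fh\rangle^2\le Cq\|F^{\mathsf T}e\|^2$ for every vector $e$.

*The aggregate.* Let $N=\bar h-\mathbb E\bar h$. The summands of $\bar h$ are independent, so the preceding estimates and (11) give
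$$\mathbb E\bar h=(1+r)(1+O(\iota))D\xi,\qquad\mathbb E\|N\|^2=D(1+O(\iota)),$$
$$\operatorname{Var}\langle\xi,N\rangle\le\frac{CD}d,\qquad\operatorname{Var}\|N\|^2\le\frac C{d^4}\Big(M_tq^2+\frac{M_t^2q^2}d\Big)\le\frac{CD^2}d .$$
Put $\kappa=1+r$. By Chebyshev's inequality, outside an event of probability $O(\omega^2)$,
$$\langle\theta,\bar h\rangle=\kappa Ds\,(1+O(\iota)),\qquad\|\bar h\|^2=(\kappa^2D^2s+D)(1+O(\iota)).$$
The formula for $q(\cdot)$ gives $q_t-q_{t-1}=Ds^2/(1+Ds)$. Therefore
$$\chi:=\frac{\langle\theta,\bar h\rangle}{\|\bar h\|\sqrt{q_t-q_{t-1}}}=\kappa\sqrt{\frac{1+Ds}{1+\kappa^2Ds}}\;(1+O(\iota)).$$
The main term on the right lies between $1$ and $\kappa$. By the update rule, $r_t$ is a convex combination of $r_{t-1}$ and $\chi-1$. Hence
$$|r_t|\le(1+Cq_{t-1})|r_{t-1}|+C\omega_t .$$
By (10), induction and a union bound, $\max_t|r_t|\le C(|r_0|+n^{-1/4})$ with probability tending to one. In particular, the smallness assumption on $r_{t-1}$ is maintained. The error of the final classifier at $\theta$ is $\Phi(-\sqrt{q_T}\,(1+r_T))$, and the lemma follows. ∎

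**Choice of the grid.** Fix a small $\delta>0$, and take a grid whose sum in (1) is at most $(1+\delta)S_T$. We modify it in two steps.

First, raise its last point to $(1+\delta)\alpha_*$. This adds $\delta\alpha_*/v(\alpha_{T-1})$ to the sum. If $\alpha_{T-1}\le\alpha_*/2$, the addition is at most $2\delta$ times the last term. Otherwise it is $O(\delta)$, which is $O(\delta S_T)$ because $S_T\ge(\alpha_*-n/d)/v(\alpha_*)\ge c$.

Second, scan from the left and delete every point that is smaller than $1+\delta$ times the last point kept. The final point survives. Since $v((1+\delta)\alpha)\le(1+C\delta)v(\alpha)$, the sum grows by a factor of at most $1+C\delta$, with $C$ independent of $\delta$.

Run Algorithm 1 on the resulting grid, with the channels of Lemma 1(c). It uses at most $T$ rounds and $(1+C\delta+o(1))d^2S_T$ clients. By Lemma 6, its error tends to $R((1+\delta)\alpha_*)<R(\alpha_*)$. Letting $\delta\to0$ completes the proof of Theorem 1. ∎

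## D Proofs of the Corollaries and of Proposition 1

**Corollary 1.** Combine Theorem 1 with Lemma 2. For $m=1$ we have $\mathbb E|g|=\sqrt{2/\pi}$, so Lemma 1(a) gives $4\tanh^2(\varepsilon/2)/\pi^2\le V_0\le(e^\varepsilon-1)^2/\pi^2$. ∎

**Corollary 2.** For $m=1$, $Y_q$ is the posterior mean of a label whose Bayes error is $\Phi(-\sqrt q)$. Hence $\mathbb E|Y_{q(\alpha)}|=1-2R(\alpha)$. The lower bound follows from Lemma 1(a) and Theorem 1.

For the upper bound, use randomized response in Algorithm 1. Its value is $\frac2\pi\tanh^2(\varepsilon/2)(1-2R(\alpha))^2$. This function of $\alpha$ is nondecreasing, Lipschitz, and at least $c\alpha$ on bounded intervals. Lemma 6 and the choice of the grid therefore apply to it without change. ∎

**Proposition 1.** Lemmas 4 and 5(b) and identity (6) remain valid when $\ell_z$ depends on $(y,X)$. For fixed $\theta$, a client's channel is now a private channel on $(y,G)$, and $u_j=\mathbb E_\theta[G^{\mathsf T}y\mid z_j]$. Thus $I_j\le V_\infty$, and
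$$\alpha_*-o(1)\le\tilde\alpha_T\le n/d+MV_\infty/d^2 .$$

For the upper bound, run one round of Algorithm 1 from $n/d$ to $(1+\delta)\alpha_*$. Use $a=y$ and a fixed channel of value $\widehat V\ge(1-\delta)V_\infty$. The one-round estimates in Lemma 6 then hold with $\|h\|\le C$, $\Gamma=\Lambda=\widehat V$ and $\kappa=1$. The error tends to $R((1+\delta)\alpha_*)$, and we let $\delta\to0$. ∎

## E Proof of Theorem 2

A client may now spread its privacy budget over the rounds adaptively. We measure what it spends by the quadratic variation of its likelihood. Constants in this section do not depend on $\varepsilon\le1$.

**The budget.** Let $\ell_{j,t}(X)$ be the product $\prod_{s\le t}Q_{j,s}(z_{j,s}\mid X)$, normalized to have $\gamma$-mean one, with $\ell_{j,0}=1$. Put $p_{j,t}(\theta)=\mathbb E\,\ell_{j,t}(y\theta^{\mathsf T}+G)$. Both functions take values in $[e^{-\varepsilon},e^\varepsilon]$.

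The likelihood of the transcript factors over the clients. Hence, given $(\theta,\mathcal F_{t-1})$, the reports of round $t$ are independent. Client $j$ reports $z$ with probability
$$\rho_{j,t}(z)\,\frac{p_{j,t}^z(\theta)}{p_{j,t-1}(\theta)},\qquad\rho_{j,t}(z)=\int Q_{j,t}(z\mid X)\,\ell_{j,t-1}(X)\,\gamma(dX),$$
where the superscript records the value of the new report. Define the $\mathcal F_{t-1}$-measurable quantities
$$B_{j,t}=\sum_z\rho_{j,t}(z)\,\|\ell_{j,t}^z-\ell_{j,t-1}\|_{L^2(\gamma)}^2,\qquad B_t=\sum_jB_{j,t}.$$

Suppose the data of client $j$ are replaced by an independent sample from $\gamma$. Its report then has law $\rho_{j,t}$, and $(\ell_{j,t})_t$ is a martingale in $L^2(\gamma)$. Under this modified law, the mean of $\sum_tB_{j,t}$ equals that of $\|\ell_{j,T}-1\|^2_{L^2(\gamma)}$, which is at most $(e^\varepsilon-1)^2$. The true law of $\theta$ and the transcript has density $p_{j,T}(\theta)\le e$ with respect to the modified law. Therefore
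$$\mathbb E\sum_tB_t\le CM\varepsilon^2. \tag{12}$$

**The potential.** Let $\mu_t$ be the posterior given $\mathcal F_t$. Put $\lambda_t=\|\Sigma_t\|_{\rm op}$ and $\tau_t=\tau(\mu_t)$, and define
$$U_t=u_0+\sum_j\nabla\log p_{j,t}(\theta),\qquad K_t=1+\frac1d\,\mathbb E[\|U_t\|^2\mid\mathcal F_t]+d\,\tau_t .$$
For large $d$ we have $\mathbb EK_0\le n+2$. Integration by parts along a top eigenvector of $\Sigma_t$ gives $d\lambda_t/\sigma^2\le1+\sqrt{dK_t\lambda_t}$. Hence
$$\lambda_t+\tau_t\le CK_t/d. \tag{13}$$

Fix $j,t,z$, and put $\phi=\ell_{j,t}^z-\ell_{j,t-1}$ and $f=p_{j,t}^z-p_{j,t-1}$. The increment of the client's score is
$$\nabla\log\frac{p_{j,t}^z}{p_{j,t-1}}=\frac{\nabla f-f\,\nabla\log p_{j,t-1}}{p_{j,t}^z}.$$
Because the client has no labels, $f$ and $p_{j,t-1}$ are even functions of $\theta$. Their gradients vanish at zero. Inequality (4) with $P=0$ therefore gives
$$\int\|\nabla f\|^2d\mu_{t-1}\le C\|\phi\|^2(\lambda_{t-1}+\tau_{t-1}),\qquad\int\|\nabla p_{j,t-1}\|^2d\mu_{t-1}\le C(\lambda_{t-1}+\tau_{t-1}).$$
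For the product $f\,\nabla p_{j,t-1}$, use $|f|\le C\|\phi\|$ on $\{\|\theta\|\le2\sigma\}$. Outside this ball, use (3) and $\|\nabla p_{j,t-1}\|\le C$. It follows that the squared norm of the score increment has $\mu_{t-1}$-mean at most $C\|\phi\|^2(\lambda_{t-1}+\tau_{t-1})$.

For every $\theta$, the probability of the report $z$ is at most $e^2\rho_{j,t}(z)$. Given $(\theta,\mathcal F_{t-1})$, the score increments are centered and independent across clients. The process $\tau_t$ is a martingale. With (13), we conclude that
$$\mathbb E[K_t\mid\mathcal F_{t-1}]\le K_{t-1}\big(1+CB_t/d^2\big).$$
Thus $K_t/\prod_{s\le t}(1+CB_s/d^2)$ is a nonnegative supermartingale. Apply Markov's inequality to it and to (12), and then apply the AM–GM inequality. With probability at least $1-2\beta/3$,
$$K_T\le\frac{3(n+2)}\beta\Big(1+\frac{CM\varepsilon^2}{\beta Td^2}\Big)^T. \tag{14}$$

**The error.** At $\theta=0$, every classifier has error $1/2$. By (4) with $P=0$ and by (13), the error given $\mathcal F_T$ is at least $1/2-C\sqrt{K_T/d}$. It is also nonnegative. An overall error of at most $1/2-\beta$ therefore forces $\mathbb P(K_T\ge cd)\ge\beta$. This event intersects the event (14), so
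$$cd\le\frac{3(n+2)}\beta\Big(1+\frac{CM\varepsilon^2}{\beta Td^2}\Big)^T .$$
Solving for $M$ and adjusting $c$ gives the first inequality of Theorem 2. The second follows from $L_T(x)\ge\log x$. ∎
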